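# Cycling of the affine scaling algorithm with arbitrarily short steps under an exponentially small asymmetry of the Hessian

Claude

*Autonomous unpublished manuscript*

We study how much the global convergence of the affine scaling algorithm for strictly convex QP owes to the symmetry of the Hessian. The iteration makes sense for any positive definite matrix, as a method for an affine variational inequality. For every $k\ge2$ and every fixed step-size $\mu\le1/3$, however small, we construct a problem with $5k$ constraints and relative asymmetry $O(2^{-k})$ on which the algorithm has a periodic orbit. The data depend on $\mu$, but the number of constraints and the bound on the asymmetry do not. Conversely, with $m$ constraints and relative asymmetry at most $2^{-m}/(85m)$, every fixed step-size $\mu\le1/2$ gives global convergence, with no nondegeneracy condition.

## 0. Introduction

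The affine scaling algorithm [4, 20] for quadratic programming repeatedly minimizes the objective function over an ellipsoid of radius $\mu$ around the current iterate. For degenerate convex problems, Sun [16] proved convergence when $\mu$ is below a threshold depending on the data. Tsuchiya [18] showed that the universal value $1/8$ suffices for strictly convex, dual nondegenerate problems. Monteiro and Tsuchiya [11] later removed both restrictions.

The iteration, as written in formula (1.6) of [18], uses the objective function only through its gradient $Hx+c$. It remains well defined when $H$ is positive definite but not symmetric, as in strongly convex–concave saddle point problems. The loss of symmetry does no harm to path-following methods [7]. Nor does it harm the proximal point method [15], of which this iteration is a variable metric version. Affine scaling has been applied to symmetric variational inequalities [13], but we know of no published analysis of this iteration without symmetry. The counterexamples known to us concern long steps [5, 9] or semidefinite constraints [12].

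In this paper we determine, up to the constant in the exponent, how much asymmetry the theorem of [18] tolerates. With $m$ constraints the answer is $2^{-\Theta(m)}$, *uniformly for $0<\mu\le1/3$*. Below this range every such step-size works. Above it, none of them works for all data. Thus the constant $1/8$ cannot be rescued by replacing it with a smaller function of $m$ and the asymmetry, however fast that function tends to zero.

The example couples two polytopes. Near the boundary the iterates follow edges, as in the work of Megiddo and Shub [10], and a slight rotation of the field drives them around a cycle of the first polytope. Strong monotonicity pulls them inward, while the discretization error pushes them outward; a related drift is known in zero-sum games [2]. For small $\mu$ this error is far too weak. The second polytope acts as a motor that repeats the error as often as we wish, using the same few constraints, and the first polytope recharges the motor once in each period.

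## 1. Problem and the main results

Let $g(x)=Hx+c$ and consider the problem
$$
\begin{aligned}
&\text{find } x\in\mathscr P \text{ such that } g(x)^{\mathrm T}(x'-x)\ge0\ \text{ for all } x'\in\mathscr P,\\
&\mathscr P=\{x\in\mathbb R^n\mid \xi(x)=A^{\mathrm T}x-b\ge0\},\qquad A=(a_1,\dots,a_m).
\end{aligned}\tag{1.1}
$$
We assume throughout:

**(A)** $\mathscr P$ has an interior point, $A$ has rank $n$, and $H_s=(H+H^{\mathrm T})/2$ is positive definite.

Then (1.1) has exactly one solution. We measure the *asymmetry* by
$$\kappa(H)=\|H_s^{-1/2}(H-H_s)H_s^{-1/2}\|,$$
where $\|\cdot\|$ is the 2-norm. This quantity does not depend on the choice of affine coordinates.

Write $[v]$ for the diagonal matrix with diagonal $v$, and put $G(x)=A[\xi(x)]^{-2}A^{\mathrm T}$. Fix a step-size $\mu\in(0,1)$. The successor $x^+$ of an interior point $x$ is the solution of (1.1) with $\mathscr P$ replaced by the ellipsoid $\{y\mid (y-x)^{\mathrm T}G(x)(y-x)\le\mu^2\}$. If $g(x^+)=0$, the algorithm stops at the solution. Otherwise $x^+$ is characterized by
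$$x^+=x-\mu\,\frac{G(x)^{-1}g(x^+)}{\{g(x^+)^{\mathrm T}G(x)^{-1}g(x^+)\}^{1/2}}.\tag{1.2}$$
When $\kappa(H)=0$, this is the algorithm of [18] with constant step-size. A periodic orbit of (1.2) neither terminates nor converges, since $x^+\ne x$.

**THEOREM 1.1**

Let $0<\mu\le1/3$, $k\ge2$ and $\kappa>\tan(\pi/2^k)$. There is a problem (1.1) with $n=2k$, $m=5k$ and $\kappa(H)<\kappa$, whose feasible region is bounded and primal nondegenerate, on which (1.2) has a periodic orbit.

The same holds with $n=4$ and $m=2N+2$ whenever $N\ge3$ and $\kappa>\tan(\pi/N)$.

**THEOREM 1.2**

Let $0<\mu\le1/2$ and $\kappa(H)\le2^{-m}/(85m)$. From every interior point, the algorithm either stops at the solution of (1.1) or converges to it.

Let $\kappa^*(m,\mu)$ be the infimum of $\kappa(H)$ over the problems with at most $m$ constraints on which step-size $\mu$ fails from some interior point. Since $\tan(\pi/2^k)\le4\cdot2^{-k}$ for $k\ge2$, the two theorems give the following.

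**COROLLARY 1.3**

For $m\ge10$ and $0<\mu\le1/3$,
$$\frac{2^{-m}}{85m}\le\kappa^*(m,\mu)\le8\cdot2^{-m/5}.$$

## 2. Preliminaries

For interior points $x,y$ put $d_i=1-\xi_i(y)/\xi_i(x)$. We call $(x,y,h)$ a *step* if
$$\|d\|=\mu\quad\text{and}\quad h=\lambda G(x)(x-y)\ \text{ for some }\lambda>0.$$
Thus (1.2) says that $(x,x^+,g(x^+))$ is a step. Put $s_i=\lambda d_i/\xi_i(x)$, and call $w_i=1/\xi_i$ the *weight* of constraint $i$. Every step satisfies
$$As=h,\qquad h^{\mathrm T}(x-y)=\lambda\mu^2,\tag{2.1}$$
$$w_i(x)=(1-d_i)\,w_i(y)=w_i(y)-\frac{s_i}{\lambda(1-d_i)}.\tag{2.2}$$

The next lemma combines Dikin's bound on $s$ (see [19]) with a variant of an estimate of Tseng and Luo [17].

**LEMMA 2.1**

There is a finite set $\mathscr V\subset\mathbb R^n$, depending only on $A$, with the following property. For every step and every $i$ with $d_i\neq0$, some $v\in\mathscr V$ satisfies
$$|s_i|\le h^{\mathrm T}v\le\frac{m\lambda\mu^2}{\xi_i(x)|d_i|}.$$
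In particular, $\|s\|=O(\|h\|)$.

*Proof*

A nonzero vector of a subspace of $\mathbb R^m$ is *elementary* if its support is minimal. Every vector of the subspace is a sum of at most $m$ elementary vectors whose nonzero entries agree with it in sign [14]. Apply this to $[\xi(x)]d\in\operatorname{Im}A^{\mathrm T}$. Some summand $e$ has $|e_i|\ge\xi_i(x)|d_i|/m$. Since $s$ and $d$ have the same signs,
$$|s_i||e_i|\le s^{\mathrm T}e\le s^{\mathrm T}[\xi(x)]d=\lambda\mu^2.$$
Write $e=|e_i|A^{\mathrm T}v$ and divide by $|e_i|$. Only finitely many $v$ arise, because an elementary vector is determined up to scale by its support. □

We shall construct the periodic orbit backward in time, so we need to invert the iteration.

**LEMMA 2.2**

Let $\mathscr P$ be bounded, $n\ge3$ and $\mu\le1/3$. For every interior $y$ and every $h\ne0$, exactly one point $x=\mathscr B(y,h)$ makes $(x,y,h)$ a step. The map $\mathscr B$ is continuous.

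*Proof*

Fix $y$. Along each ray from $y$, $\|d\|$ increases from $0$ to $\infty$ with positive derivative. Hence $\Sigma=\{x\mid\|d\|=\mu\}$ is a smooth sphere. Let $\Psi(x)=G(x)(x-y)$.

At $x\in\Sigma$, let $Z$ be the matrix with rows $\sqrt{1-2d_i}\,a_i^{\mathrm T}/\xi_i(x)$, and let $e=Z(x-y)$. Direct calculation gives
$$D\Psi=Z^{\mathrm T}Z,\qquad\Psi=Z^{\mathrm T}e',\qquad\nabla\tfrac12\|d\|^2=Z^{\mathrm T}e'',$$
where $e_i'=e_i/(1-2d_i)$ and $e_i''=e_i(1-d_i)/(1-2d_i)$. So the map $\Psi/\|\Psi\|$ on $\Sigma$ can be singular only where $e''^{\mathrm T}\Pi e'=0$, with $\Pi$ the orthogonal projection onto $\operatorname{Im}Z$.

Both factors multiplying $e_i$ lie in $[3/5,3]$, and $\Pi e=e$. Therefore $\frac59\Pi e'$ and $\frac59\Pi e''$ lie within $\frac23\|e\|$ of $e$. Each makes an angle less than $\pi/4$ with $e$, so $e''^{\mathrm T}\Pi e'>0$.

Thus $\Psi/\|\Psi\|$ is a covering of the simply connected unit sphere by $\Sigma$, hence a bijection. Continuity follows from uniqueness and compactness. □

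## 3. Behavior of the sequence near a walk on the boundary

In this section $n\ge3$, $\mu\le1/3$, and $\mathscr P$ is a *simple* polytope, meaning that exactly $n$ constraints are active at each vertex.

At a vertex $V$ with active set $B$, write $g(V)=\sum_{i\in B}\sigma_ia_i$. The *multiplier* $\sigma_i$ is the increase of $g(V)^{\mathrm T}x$, per unit of $\xi_i$, along the edge that releases constraint $i$.

Consider a closed walk on the edges of $\mathscr P$. When it visits $V$ between $V^-$ and $V^+$, let $q$ and $r$ be the constraints released by the edges from $V$ to $V^-$ and to $V^+$, respectively. The walk is *admissible* if $\sigma_r>0>\sigma_q$ at every visit. Since $g$ is affine, we then have $g(x)^{\mathrm T}e>0$ on each closed edge of the walk, where $e$ is the direction of travel.

We want a backward orbit to follow the walk. To keep it from leaving along a wrong edge, we modify the field; at the end we shall arrange that the modification is never used. Call the constraints in $B-\{q,r\}$ *guarded*. Let $M\ge|\sigma_i|+1$ for all guarded constraints of all visits, and let $W$ be a large parameter. During the visit to $V$ use
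$$h(y)=g(y)-M\chi(y)\sum_{i\text{ guarded}}\psi_i(y)\,a_i,\qquad \psi_i=\min\{1,\max\{0,2-w_i/W\}\}.\tag{3.1}$$
Here $\chi$ is continuous with values in $[0,1]$ and equals $1$ near $V$. It vanishes unless $\xi_q\le\xi_q(V^-)/4$ and $\xi_r\le\xi_r(V^+)/4$.

Define $y^{j+1}=\mathscr B(y^j,h(y^j))$, and interpolate linearly to get a path $y^t$ for real $t$. The visit ends, and the next begins, when $\xi_r(y^t)$ first reaches $\xi_r(V^+)/2$. We call this point of the path a *checkpoint*.

**LEMMA 3.1**

Let $g$ range over a compact family of affine maps for which the walk is admissible, and let $0<c<C$. The following holds for all sufficiently large $W$.

Suppose a visit begins at a checkpoint with weights $w_i\in[cW,CW]$ for $i\in B-\{q\}$. Then the visit ends. Let $\tilde w_i$, $i\in B-\{r\}$, be the weights at its end. Put $T=w_r/\sigma_r$, and read $w_q$ as $0$. Then:

(a) $|\tilde w_i-\max\{0,w_i-\alpha_i\sigma_iT\}|\le4W$ for some $\alpha_i\in[1/2,3/2]$.

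(b) $\tilde w_q\ge|\sigma_q|T/3$, and $\tilde w_i\ge\frac12\min\{w_i,W\}$ for guarded $i$.

(c) If $2nMT\le\min\{w_i,W\}$ for all guarded $i$, we may take $\alpha_q\le1-\mu/8$ in (a).

(d) If $w_i,\tilde w_i\ge4W$ for all guarded $i$, then $h=g$ throughout the visit.

*Proof*

Fix a small $\theta>0$. Below, $O(1)$ terms are independent of $W$, and the constants in $O(\theta)$ and $O(\theta W)$ are also independent of $\theta$.

*Steps near $V$.* Let $\Omega=\{y\mid 0<\xi_i(y)\le\eta,\ i\in B\}$. As $\eta\to0$, both points of a step with $y\in\Omega$ tend to $V$. Hence $\lambda\to0$ by (2.1), and $d_i,s_i\to0$ for $i\notin B$. Since $As=h$, we can fix $\eta$ so that on $\Omega$
$$\|d_B\|\ge0.9\mu,\qquad|s_i-\sigma_i+M\psi_i|\le\theta\quad(i\in B),\tag{3.2}$$
where $\psi_q=\psi_r=0$.

*Steps near an edge.* Take one of the two edges of the visit, with direction $e$. Suppose that its $n-1$ active constraints have slacks $O(1/W)$ at $y$, and that the two constraints ending it have slacks at least $\eta$. The added terms in (3.1) are orthogonal to $e$, so $h^{\mathrm T}e$ is bounded away from zero. Also
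$$h^{\mathrm T}e\le\lambda\mu\,(e^{\mathrm T}G(x)e)^{1/2}=O(\lambda),$$
so $\lambda$ is bounded away from zero. By (2.1), the step advances along the edge by at least a fixed amount. By (2.2) and lemma 2.1, it changes each weight by $O(1)$. Hence the whole passage along an edge takes $O(1)$ steps and changes the weights by $O(1)$.

*The stay in $\Omega$.* The sequence therefore enters $\Omega$ with the weight of $q$ equal to $O(1)$. In $\Omega$ the weight of $r$ falls and that of $q$ rises. A guarded weight rises when it is at most $W$, and it loses at most a third in any step. So it stays above $\frac23\min\{w_i,W\}-O(1)$, and the only possible exit is through $\xi_r>\eta$. This exit occurs: $\lambda\mu=\|[\xi(x)]s\|$ is bounded, so each step lowers the weight of $r$ by at least a fixed amount.

Let $\tau=\sum1/\lambda$, summed over the steps in $\Omega$. The factor $1/(1-d_i)$ in (2.2) lies in $[1,3/2]$ if $s_i\ge0$, and in $[3/4,1]$ if $s_i\le0$. Taking $i=r$ gives $2T/3\le\tau\le T$, up to $O(\theta W)+O(1)$. If $\psi_i=0$ throughout, the weight of $i$ therefore changes by
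$$-\alpha_i\sigma_iT+O(\theta W)+O(1),\qquad\alpha_i\in[1/2,3/2].\tag{3.3}$$
We choose $\theta$, and then $W$, to make these errors negligible compared with $W$ and $|\sigma_q|T$. In particular, the weight of $q$ is of order $W$ at the exit. The sequence then follows the next edge to the checkpoint, and (b) holds.

Steps with $\psi_i>0$ preserve the lower bound given by (3.3), and each ends with weight less than $3W$. After the last such step the weight can grow by at most $\max\{0,-\sigma_i\}T$, up to the same errors. This proves (a).

For (d), suppose that $\psi_i>0$ at some step. If $\sigma_i\ge0$, the last bound gives $\tilde w_i<4W$. If $\sigma_i<0$, the weight never falls by more than the errors, so $w_i<4W$.

For (c), consider the scaled weights $X=w_r(\cdot)/\sigma_r$ and $Y=w_q(\cdot)/|\sigma_q|$. In a step in $\Omega$, the ratio of the rise of $Y$ to the fall of $X$ is
$$(1+O(\theta))\,\frac{1-d_r}{1-d_q},\qquad\text{where}\quad\frac12\le\frac{1-d_r}{1-d_q}\le1-d_r.$$
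The steps ending with $X\le T/4$ account for at least $T/4-O(1)$ of the fall of $X$. They end with $Y\ge(3/8-O(\theta))T-O(1)$. Since $d_i=s_i/(\lambda w_i(x))$, these steps have $|d_q|\le d_r$. For guarded $i$ we have $|s_i|\le2M$, so the hypothesis gives $|d_i|\le d_r/n$.

Thus $3d_r^2\ge\|d_B\|^2$ in these steps, and $d_r\ge\mu/2$ by (3.2). The final value of $Y$ is at most $(1+O(\theta))(1-\mu/8)T+O(1)$, which proves (c). □

The path crosses each checkpoint with $\xi_r$ strictly increasing, and the functions $\chi$ of both adjacent visits vanish near it. Consequently, as long as the lemma applies, the checkpoints and their times depend continuously on $g$, $W$ and the starting point.

## 4. Proof of cycling

Call a simple polytope $Q\subset\mathbb R^k$ with vertices $v_0,\dots,v_{N-1}$ an *$N$-wheel* if an affine map $Y(u)=Uu+Y_0$ sends these vertices, in counterclockwise order, to those of a regular $N$-gon inscribed in the unit circle. Consecutive vertices are then adjacent, because the preimage of a side is a face with two vertices.

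The regular $N$-gon is itself an $N$-wheel. The next example is the reflection construction of Ben-Tal and Nemirovski [3]; see also [6].

**LEMMA 4.1**

For $k\ge2$ there is a $2^k$-wheel in $\mathbb R^k$ with $2k$ constraints.

*Proof*

Let $\varphi=\pi/2^k$, $e(t)=(\cos t,\sin t)^{\mathrm T}$ and $z_j=e(2^j\varphi+\pi/2)$. Put $Y_j(u)=e(\varphi)+\sum_{l\le j}u_lz_l$, and impose
$$0\le u_j\le-2z_j^{\mathrm T}Y_{j-1}(u)\qquad(j=1,\dots,k).$$
We claim that the first $j$ pairs of constraints define a combinatorial cube whose vertices are mapped by $Y_j$ to the points $e((2l+1)\varphi)$, $0\le l<2^j$. If this holds for $j-1$, the upper bound for $u_j$ is positive on the previous cube. At the lower bound $Y_j=Y_{j-1}$. At the upper bound $Y_j$ is the mirror image of $Y_{j-1}$ in the line spanned by $e(2^j\varphi)$. The claim follows by induction. □

Theorem 1.1 is now a consequence of the following.

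**THEOREM 4.2**

Let $Q\subset\mathbb R^k$ be an $N$-wheel with $f$ constraints, $N\ge3$. Let $0<\mu\le1/3$ and $\kappa>\tan(\pi/N)$. There is a problem with $\kappa(H)<\kappa$, on a simple polytope in $\mathbb R^{2k}$ with $2f+k$ constraints, for which (1.2) has a periodic orbit.

*Proof*

We proceed in six steps.

**(1) The problem.** Put $\varphi=\pi/N$, and let $R(t)$ be the rotation by the angle $t$. For $0<p\le\varphi/2$ define
$$g_p(u)=U^{\mathrm T}R(\varphi+p)Y(u).$$
With indices modulo $N$,
$$g_p(v_j)^{\mathrm T}(v_{j+l}-v_j)=2\sin(l\varphi)\sin(\varphi+p-l\varphi)\qquad(0<l<N).$$
So $g_p$ has exactly one positive multiplier at $v_j$. It belongs to the edge to $v_{j+1}$ and is of order $p$. The other multipliers are negative and bounded away from zero.

Let $\zeta_1,\dots,\zeta_k$ be the slacks of the constraints of $Q$ active at $v_0$, numbered so that the edge to $v_{N-1}$ releases constraint $k$. Put $\zeta=\zeta_1+\dots+\zeta_k$, and fix $0<t_1<\dots<t_k<\min_{j\ne0}\zeta(v_j)$. Define
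$$\mathscr P=\{(u,u')\in Q\times Q\mid\zeta_i(u)\ge\varepsilon(\zeta(u')-t_i),\ i=1,\dots,k\}.\tag{4.1}$$
We call $u$ the *wheel* and $u'$ the *motor*. The $i$th new constraint is the *twin* of the wheel constraint $\zeta_i(u)\ge0$.

For small $\varepsilon>0$ the polytope $\mathscr P$ is simple. Indeed, its fibre over each $u'$ is a small perturbation of $Q$. A constraint and its twin are both active only if $\zeta(u')=t_i$, which holds for at most one $i$. In that case $\nabla\zeta$ is independent of the normals active at $u'$, since $t_i$ is not the value of $\zeta$ at a vertex.

The field is
$$g(u,u')=\Big(g_p(u)+\rho u,\ \ \delta\Big\{g_{p_1}(u')+\sum_{i=1}^kc_i(u)\nabla\zeta_i+\rho u'\Big\}\Big),\tag{4.2}$$
where $0<p\le p_1\le\varphi/2$, the numbers $\rho,\delta>0$ are small, and
$$c_i(u)=(F_i-\sigma_i^0)\frac{\zeta_k(u)}{\zeta_k(v_{N-1})}-C\sum_{j<k}\zeta_j(u),\qquad F_i\in[-1,1].$$
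Here $\sigma_i^0$ are the multipliers of $g_{p_1}$ at $v_0$. We have $c_i(v_0)=0$ and $\sigma_i^0+c_i(v_{N-1})=F_i$. Choose $C$, independently of $p_1$ and $F$, so that $\sigma_i^0+c_i(v_j)\le-1$ for $1\le j\le N-2$.

The multipliers of (4.2) on $Q\times Q$ with $\rho=0$ and $\delta=1$ will be called *model multipliers*. Choose $C_0\ge1$, independently of $p,p_1,F$, so that:

- all model multipliers have absolute value at most $C_0$;
- the positive multipliers of $g_p$ lie in $[p/C_0,C_0p]$;
- the negative multipliers of $g_p$ are at most $-1/C_0$.

Now fix $p_1\le\min\{\varphi/2,1/(40C_0^3)\}$ with $\varphi+p_1<\arctan\kappa$.

**(2) The walk.** Start on the edge from $(v_{N-1},v_0)$ to $(v_0,v_0)$. From $(v_0,v_0)$, let the motor make $L$ turns $v_0,v_1,\dots,v_{N-1},v_0$, while the wheel stays at the vertex of the fibre corresponding to $v_0$. Then let the wheel make one turn, with the motor at $v_0$. This closes the walk.

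During the motor turns, each crossing of $\zeta(u')=t_i$ is an additional vertex of $\mathscr P$, which we call a *crease*. At a crease, constraint $i$ and its twin exchange roles. Each $i$ has two creases per turn. We call the other vertices of the walk *ordinary*.

As $\varepsilon\to0$, the multipliers at ordinary vertices tend to those on $Q\times Q$. These are within $O(\rho)$ of the model multipliers, after division by $\delta$ in the case of the motor.

Consider a crease on a motor edge with direction $e$. Along the walk, $g^{\mathrm T}dx$ equals $\delta\gamma+O(\varepsilon)$ per unit of $e$, with $\gamma>0$ if $\rho$ is small. The slack of the inactive twin changes at the rate $\varepsilon|\nabla\zeta^{\mathrm T}e|$. Hence
$$\sigma_r\sim-\sigma_q\sim\frac{\delta\gamma}{\varepsilon|\nabla\zeta^{\mathrm T}e|}\qquad(\varepsilon\to0).\tag{4.3}$$
The other multipliers at the crease stay bounded, because their edges lie in $\{\zeta(u')=t_i\}$ and have bounded displacement per unit of slack. In particular, the walk is admissible when $\rho$, and then $\varepsilon$, is small.

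**(3) A model of the weights.** Identify each constraint with its twin, and put $\beta=1-\mu/8$. A *model run* assigns nonnegative weights to the constraints active on the successive edges of the walk, by two rules.

- At an ordinary vertex, the *waiting time* $T$ is the weight of $r$ divided by its model multiplier. Every other weight $\omega$, with model multiplier $\sigma$, becomes $\max\{0,\omega-\alpha\sigma T\}$ for some $\alpha\in[1/2,3/2]$. The weight of $q$ starts from $0$.
- At a crease of constraint $i$, the weight of $i$ is multiplied by a factor in $[1/2,\beta]$, and the other weights are unchanged.

The coefficients may be chosen afresh each time they occur.

Put $D=7C_0^2$. Initially the wheel weights are $\omega_1=1$ and $\omega_2,\dots,\omega_{k-1}\in[1/D,D]$, and all $k$ motor weights equal $S>0$. Denote the final wheel and motor weights by $\bar\omega_i$ and $\bar\omega_i'$.

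Let $T'$ be the last waiting time at which a motor constraint is released. Let $T''$ be the next waiting time, at $(v_0,v_0)$. The wheel constraint released there is called the *timer*. Finally, let $T_j$ be the waiting time at $(v_j,v_0)$, for $1\le j\le N-1$.

**(4) Estimates for model runs.** During the motor turns, the first waiting time is at least $S$. Each constraint released later had a negative multiplier at the previous ordinary vertex. So successive waiting times grow by a factor of at least $1/(2C_0^2p_1)\ge20$. It follows that $T'\ge S$, that these waiting times sum to at most $2T'$, and that the motor weights after the last of them lie in $[T'/(2C_0),4C_0T']$. For fixed $L$ we also have $T'=O(S)$.

The same argument for the wheel, allowing for one crease after $T'$, gives
$$T_1\ge\frac{\max\{T',T''\}}{4C_0^2p},\qquad T_{j+1}\ge\frac{T_j}{2C_0^2p}\ge20C_0T_j.\tag{4.4}$$
Every wheel constraint active at the end was inactive at some $v_j$, so its weight was built up from zero during the wheel's turn. Hence
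$$T_{N-1}/(2C_0)\le\bar\omega_i\le3C_0T_{N-1}.\tag{4.5}$$

Let $\sigma^+$ be the model multiplier of the timer. The timer's weight starts in $[1/D,D]$, never increases, passes $2L$ creases and ends at $\sigma^+T''$. Therefore
$$4^{-L}/D-3\sigma^+T'\le\sigma^+T''\le\beta^{2L}D.\tag{4.6}$$
When the wheel leaves $v_0$, its weights are at most $\beta^{2L}D+\frac32C_0(2T'+T'')$. So there is a constant $C_1$, independent of $L$ and $S$, such that
$$\bar\omega_1\le C_1(\beta^{2L}+T'+T'')\qquad\text{if }p=p_1.\tag{4.7}$$

We pair each parameter with a function of the run:

| Parameter | Function |
|---|---|
| $\omega_i\in[1/D,D]$, $2\le i\le k-1$ | $\bar\omega_i/\bar\omega_1-\omega_i$ |
| $F_i\in[-1,1]$, $1\le i\le k$ | $\bar\omega_i'-S$ |
| $p\in[p_0,p_1]$ | $\bar\omega_1-1+C_1(T''-T')$ |
| $S\in[S_0,S_1]$ | $T''-T'$ |

We claim that $L,p_0,S_0,S_1$ can be chosen, in this order, with the following *sign property*. In every model run, each function is positive when its parameter is at the lower end of its interval, and negative when it is at the upper end.

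For $\omega_i$, this follows from (4.5).

For $F_i=-1$, we have $\bar\omega_i'\ge T_{N-1}/2>S$. For $F_i=1$, the motor weights before the last vertex are at most
$$4C_0T'+\tfrac32C_0(T''+2T_{N-2})\le9C_0T_{N-2}<T_{N-1}/2,$$
so $\bar\omega_i'=0$.

For $p=p_1$, the function is at most $C_1(\beta^{2L}+2T'')-1$ by (4.7). By (4.6) this is negative when $L$ is large. Fix such an $L$. For general $p$, (4.4) and (4.5) bound the function below by
$$\Big(\frac1{8C_0^3p}-C_1\Big)\max\{T',T''\}-1.$$
By (4.6), $\max\{T',T''\}\ge4^{-L}/(4DC_0p)$. So the function is positive at a small enough $p=p_0$.

For $S=S_0$ small, the left inequality of (4.6) and $T'=O(S)$ give $T''>T'$. For $S=S_1>C_0D/p_0$, the right inequality gives $T''<S\le T'$. The claim is proved.

We also need a *positivity property*: if all the functions vanish, all weights of the run are positive. The waiting times are then positive, so only an unreleased constraint with a positive multiplier could reach weight zero. There are three cases.

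- The timer decreases to $\sigma^+T''>0$.
- During the waiting time $T''=T'$, one motor weight decreases. It stays at least $T'/(2C_0)-\frac32C_0p_1T'>0$.
- At the last vertex the motor weights may decrease, and they end at $S>0$.

The model runs with parameters in the above box form a compact set. Hence there is $\vartheta>0$ such that any assignment of weights within $\vartheta$ of a model run still has the sign property and, if all its functions vanish, has all weights at least $\vartheta$.

**(5) Comparison with the backward sequence.** Start the sequence of section 3 at the checkpoint of the initial edge with wheel weights $\Lambda W\omega_i$ and motor weights $\delta\Lambda WS$, where $\Lambda$ is a large constant. Normalize the weights at later checkpoints by the same factors $\Lambda W$ and $\delta\Lambda W$. We choose the remaining constants in the order $\rho,\delta,\Lambda,\varepsilon,W$, uniformly over the box.

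First take $\rho$ small. The diagonal blocks of $H$ are then positive multiples of matrices $U^{\mathrm T}R(t)U+\rho I$ with $0<t\le\varphi+p_1$. These are positive definite and have asymmetry at most $\tan t<\kappa$. After the substitution $u'\mapsto\delta^{-1/2}u'$, the diagonal blocks no longer depend on $\delta$, and the off-diagonal block is $O(\sqrt\delta)$. So for small $\delta$, assumption (A) holds and $\kappa(H)<\kappa$.

The number of visits is now fixed, and $M$ can be chosen independently of $\varepsilon$. By induction, lemma 3.1(a), (b) and (4.3) keep the weights at all checkpoints between two positive multiples of $W$. These multiples are independent of $\varepsilon$ and $W$.

At a crease we therefore have $T=O(\varepsilon W)$. So lemma 3.1(c) applies for small $\varepsilon$, and the guarded weights change by at most $4W+O(\varepsilon W)$. Consequently the normalized weights obey both rules of step (3), with errors at each visit of size
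$$O(\rho)+\frac4{\delta\Lambda}+o(1)\qquad(\varepsilon\to0).$$
The rules are Lipschitz, with constants independent of $\rho,\delta,\Lambda,\varepsilon$. We can thus choose these four constants, and then $W_0$, so that for all $W\ge W_0$ the normalized weights are within $\vartheta$ of a model run.

**(6) Closing the orbit.** Let $\Theta$ be the real time at which the path completes the walk. Evaluate the functions of the table on the actual normalized weights. These functions and $\Theta$ are continuous in the parameters and $W$.

Choose an integer $J$ exceeding all values of $\Theta$ at $W=W_0$. During the first visit, the weight of $q$ grows from $O(1)$ to order $W$, by a factor of at most $4/3$ per step. Hence $\Theta>J$ on the whole box at some $W=W_1>W_0$. Pair the parameter $W\in[W_0,W_1]$ with the function $J-\Theta$.

The Poincaré–Miranda theorem [8] states that a continuous map from a box in $\mathbb R^l$ to $\mathbb R^l$ has a zero if each component is positive on the corresponding lower facet and negative on the upper one. At such a zero,
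$$T''=T',\qquad\bar\omega_i=\omega_i,\qquad\bar\omega_i'=S,\qquad\Theta=J.$$
A checkpoint is determined by its $n-1$ weights, so $y^J=y^0$.

By the positivity property, all weights at the checkpoints are at least $\delta\Lambda\vartheta W$. We may assume that $\Lambda$ was chosen to make this at least $4W$. Lemma 3.1(d) then shows that $h=g$ at every step. Thus $y^J,y^{J-1},\dots,y^0$ is a periodic orbit of (1.2). □

## 5. Proof of global convergence

After a linear change of variables we may assume that $H=I+K$, with $K^{\mathrm T}=-K$. Put $\gamma=1/(85m)$. The hypothesis of theorem 1.2 then reads $2^m\|K\|\le\gamma$.

For each index set $J$, possibly empty, such that the $a_i$, $i\in J$, are independent, exactly one point $p_J$ satisfies $\xi_J(p_J)=0$ and $g(p_J)\in\operatorname{Im}A_J$. Let $\mathscr Z$ be the set of these points, so that $|\mathscr Z|\le2^m$. They play the role of the face-optimal points of [18].

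**LEMMA 5.1**

If $x$ is interior and $g(x)=As$, then $\operatorname{dist}(x,\mathscr Z)^2\le5n\sum_i|s_i|\xi_i(x)$.

*Proof*

We may assume that $\sigma=\sum|s_i|\xi_i(x)>0$. Put $u_i=a_i/\xi_i(x)$ and $t=(\sigma/n)^{1/2}$. Choose $J$ to maximize the $|J|$-dimensional volume spanned by the vectors $tu_i$, $i\in J$, the empty set having volume $1$.

By maximality, every $u_i$ is within $1/t$ of $\operatorname{Im}A_J$. So $g(x)$ is within $\sigma/t=\sqrt{n\sigma}$ of this space. Also by maximality, the basis of $\operatorname{Im}A_J$ dual to $(u_i)_{i\in J}$ consists of vectors of norm at most $t$. Their sum $v$ satisfies $\|v\|\le\sqrt{n\sigma}$ and $\xi_J(x-v)=0$.

Hence $x-p_J=v+v'$ with $v'\perp\operatorname{Im}A_J$. From $v'^{\mathrm T}g(x)=\|v'\|^2+v'^{\mathrm T}Kv$ we get $\|v'\|\le2\sqrt{n\sigma}$. □

The next lemma supplies a substitute for the objective function. It rests on the fact, going back to Asplund [1], that a small rotation is cyclically monotone on short cycles.

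**LEMMA 5.2**

There is a continuous function $\Phi$, bounded below, such that for all $x,x'$
$$\Phi(x')-\Phi(x)\le g(x')^{\mathrm T}(x'-x)+15\gamma\operatorname{dist}(x,\mathscr Z)\|x'-x\|.\tag{5.1}$$

*Proof*

For a cycle $p_1,\dots,p_l$ of distinct points of $\mathscr Z$, with total length $\ell$,
$$\Big|\sum_jp_{j+1}^{\mathrm T}Kp_j\Big|=\Big|\sum_j(p_{j+1}-p_j)^{\mathrm T}K(p_j-p_1)\Big|\le\frac{\|K\|\ell^2}2\le\frac\gamma2\sum_j\|p_{j+1}-p_j\|^2.$$
So the arc lengths $q^{\mathrm T}Kp+\frac\gamma2\|p-q\|^2$ on $\mathscr Z$ admit no negative cycle. Shortest path distances give numbers $c_p$ with
$$c_q-c_p\le q^{\mathrm T}Kp+\tfrac\gamma2\|p-q\|^2\qquad(p,q\in\mathscr Z).$$
Define
$$\Phi(x)=\tfrac12\|x\|^2+c^{\mathrm T}x+\min_{p\in\mathscr Z}\{c_p+x^{\mathrm T}Kp+\gamma\|x-p\|^2\}.$$

Let $p$ attain the minimum at $x$, and let $q\in\mathscr Z$ be nearest to $x$. Put $R=\|x-p\|$ and $r=\|x-q\|$. Then
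$$\gamma R^2\le(x-q)^{\mathrm T}K(q-p)+\tfrac\gamma2\|p-q\|^2+\gamma r^2\le\gamma\{r(R+r)+\tfrac12(R+r)^2+r^2\},$$
which gives $R\le5r$. Using the same $p$ at $x'=x+\Delta$, we get
$$\Phi(x')-\Phi(x)\le g(x')^{\mathrm T}\Delta+\Delta^{\mathrm T}(2\gamma I-K)(x-p)-(\tfrac12-\gamma)\|\Delta\|^2,$$
and (5.1) follows. □

From now on, $\{x^{(\nu)}\}$ is an infinite sequence generated by (1.2) with $\mu\le1/2$. The quantities $\lambda_\nu,d^{(\nu)},s^{(\nu)}$ belong to the step from $x^{(\nu)}$ to $x^{(\nu+1)}$.

**LEMMA 5.3**

The sequence converges to a point $x^*\in\mathscr Z$, and $\Lambda_\nu=\sum_{l\ge\nu}\lambda_l=O(\lambda_\nu)$.

*Proof*

Lemma 5.1 gives
$$\operatorname{dist}(x^{(\nu)},\mathscr Z)^2\le5n\sqrt m\,(1+\mu)\mu\lambda_{\nu-1}\le8m^2\mu\lambda_{\nu-1}.\tag{5.2}$$
For $\Delta=x^{(\nu+1)}-x^{(\nu)}$ we have $\|\Delta\|^2=\{g(x^{(\nu+1)})-g(x^{(\nu)})\}^{\mathrm T}\Delta$. By (2.1),
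$$\|\Delta\|^2=-\mu^2\lambda_\nu+\lambda_{\nu-1}\sum_id_i^{(\nu-1)}(1-d_i^{(\nu-1)})d_i^{(\nu)}\le\mu^2\{(1+\mu)\lambda_{\nu-1}-\lambda_\nu\}.\tag{5.3}$$
For this step, the last term of (5.1) is at most
$$\frac{\|\Delta\|^2}{4\mu}+225\gamma^2\mu\operatorname{dist}(x^{(\nu)},\mathscr Z)^2\le\frac\mu4\{(1+\mu)\lambda_{\nu-1}-\lambda_\nu\}+\frac{\mu^2}4\lambda_{\nu-1}.$$
Hence $E_\nu=\Phi(x^{(\nu+1)})+(\mu^2+\mu/4)\lambda_\nu$ satisfies
$$E_\nu\le E_{\nu-1}-\tfrac12\mu^2\lambda_{\nu-1}.$$
Therefore $\sum\lambda_\nu<\infty$. Since $\mathscr Z$ is finite, (5.2) and (5.3) show that $x^{(\nu)}$ converges to some $x^*\in\mathscr Z$.

Finally, $\frac12\mu^2\Lambda_\nu\le E_\nu-\Phi(x^*)$, and (5.1) with $x=x^*$ gives
$$\Phi(x^{(\nu+1)})-\Phi(x^*)\le\lambda_\nu\sum_id_i^{(\nu)}\Big(1-d_i^{(\nu)}-\frac{\xi_i(x^*)}{\xi_i(x^{(\nu)})}\Big)=O(\lambda_\nu).\qquad\square$$

*Proof of theorem 1.2*

It remains to show that $x^*$ solves (1.1). We use the local Karmarkar potential function of [18], on a suitable subset of the active constraints. Put $g^*=g(x^*)$ and $\rho_i^{(\nu)}=\xi_i(x^{(\nu)})/\Lambda_\nu$. By lemma 5.3, $\Lambda_{\nu+1}\le(1-\theta)\Lambda_\nu$ for some $\theta>0$.

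**(1)** *Each $\rho_i$ is bounded away from zero, and it either is bounded or tends to infinity.*

A step at most halves $\rho_i$, and does not decrease it if $|d_i|\le\theta$. Since $s$ is bounded, $|d_i|=O(\rho_i)$. This gives the lower bound.

Take $v$ from lemma 2.1, with $\nu$ large. If $g^{*\mathrm T}v\ne0$, the right inequality there gives $|d_i|=O(1/\rho_i)$. If $g^{*\mathrm T}v=0$, the left one gives $|d_i|=o(\rho_i)$. So for every large $R$, from some iteration on, $\rho_i$ does not decrease while it lies in $[R,2R]$. From then on it cannot fall below $R$ once it has reached $R$. This proves (1).

**(2)** Let $J$ be the set of indices for which $\rho_i$ is bounded. Then $\xi_J(x^*)=0$, and $s_i\to0$ for $i\notin J$. Hence $A_Js_J\to g^*$.

Suppose that $x^*$ is not the solution. Then $g^*$ is not a nonnegative combination of the $a_i$, $i\in J$. So $J\ne\emptyset$, and $\min_{i\in J}s_i$ eventually stays below a negative constant. By (1), the same holds for $\min_{i\in J}d_i$.

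Write $g^*=A_J(s_J+o(1))$ and $\ell_\nu=g^{*\mathrm T}(x^{(\nu)}-x^*)$. With sums over $J$,
$$\ell_\nu=\lambda_\nu\Big\{\sum d_i+o(1)\Big\},\qquad\ell_\nu-\ell_{\nu+1}=\lambda_\nu\Big\{\sum d_i^2+o(1)\Big\}.$$
Summing the second relation shows that $\ell_\nu$ is eventually positive and of the exact order $\Lambda_\nu$. Hence
$$f_\nu=|J|\log\ell_\nu-\sum\log\xi_i(x^{(\nu)})$$
is bounded. Moreover, $\ell_{\nu+1}/\ell_\nu$ is bounded away from zero, because $\ell_\nu$ has the exact order of each $\xi_i(x^{(\nu)})$, $i\in J$.

**(3)** Take any subsequence along which $d_J^{(\nu)}$ converges, say to $d$. Some $d_i$ is negative, and $t=\sum d_i^2/\sum d_i$ lies in $(0,1)$. Along the subsequence,
$$f_\nu-f_{\nu+1}\to\sum\log\frac{1-d_i}{1-t}\ge\sum\frac{t-d_i}{1-d_i}.$$
If $t\ge1/2$, every term on the right is nonnegative and one is positive. If $t<1/2$, subtract $\sum d_i(t-d_i)/\{t(1-t)\}=0$. The right-hand side becomes
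$$\sum\frac{(t-d_i)^2(1-t-d_i)}{t(1-t)(1-d_i)}>0.$$
Thus $\liminf(f_\nu-f_{\nu+1})>0$, which contradicts the boundedness of $f_\nu$. □

## 6. Concluding remark

The data in theorem 1.1 have to depend on $\mu$. Let $\mathscr P$ be bounded, let $z$ be the solution, and put $V(x)=\sum\{\xi_i(z)/\xi_i(x)+\log\xi_i(x)\}$. For $\mu\le1/2$, the inequality $\log(1-d_i)\le-d_i-d_i^2/3$ gives
$$V(x^+)-V(x)\le-\frac{g(x^+)^{\mathrm T}(x^+-z)}\lambda+\sum_id_i^2\Big(\frac{\xi_i(z)}{\xi_i(x^+)}-\frac43\Big).$$
The last sum is negative when $x^+$ is near $z$, and it is at most $O(\mu/\lambda)$ everywhere by lemma 2.1. So a fixed problem has no periodic orbit once $\mu$ is small enough. What the asymmetry destroys is a step-size independent of the data, which is the advance of [18] over [16].

Two questions remain. One is the correct exponent in corollary 1.3, between $m/5$ and $m$. The other is whether an exponentially small asymmetry can cause failure from an open set of starting points; we have proved only the existence of a periodic orbit.
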